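# Dimension relaxation and strict nonglobal minimizers of the strain criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that some distances between $n$ points in $\mathbb R^p$ are known exactly and the others are missing. Classical multidimensional scaling extends to such data by minimizing the strain criterion over the missing squared dissimilarities, treated here as unconstrained variables. A common remedy for nonglobal minimizers is to raise the embedding dimension $q$. For fixed $p\ge2$, the largest $q$ for which some problem has a strict nonglobal local minimizer is shown to be $n-\sqrt{2n}+O(n^{3/8})$. If $p\ge 2$ and $k\ge2$ distances are missing, then the objective is convex for $q\ge p+k$, whereas strict nonglobal minimizers can occur for $q=p+k-1$. The examples have unique Euclidean completions and persist when the points are perturbed.

*Keywords:* Classical multidimensional scaling; Distance matrix completion; Dimension relaxation; Local minimizers; Inertia; Schur product

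## 1. Introduction

The classical multidimensional scaling (MDS) of Torgerson (1952) and Gower (1966) converts an $n\times n$ matrix $\Delta$ of squared dissimilarities into the matrix
$$\tau(\Delta)=-\tfrac12P\Delta P,\qquad P=I-ee^T/n,\qquad e=(1,\dots,1)^T .$$
Let $F_q(A)$ denote the squared Frobenius distance from $A$ to the positive semidefinite matrices of rank at most $q$. The strain criterion in dimension $q$ is $F_q(\tau(\Delta))$. It vanishes exactly when $\Delta$ contains the squared distances of a configuration in $\mathbb R^q$.

Trosset (2000, 2002) proposed completing a partial distance matrix by minimizing strain over its unknown entries. We study this method for exact data. Let the rows of $X\in\mathbb R^{n\times p}$ be the true points, let $D(X)$ be their matrix of squared distances, and let $H$ be the graph of *missing* pairs. Write $\mathcal Z(H)$ for the space of symmetric matrices that vanish except on the edges of $H$. The hollow (zero-diagonal) symmetric matrices that agree with the data are $\Delta=D(X)-2Z$ with $Z\in\mathcal Z(H)$. For $q\ge p$, the objective is therefore
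$$f_q(Z)=F_q\bigl(P(XX^T+Z)P\bigr),\qquad Z\in\mathcal Z(H),\tag{1}$$
and its global minimum is $f_q(0)=0$. We impose no sign or bound constraints on the missing entries.

Working in a dimension $q>p$ is a familiar way to avoid nonglobal minimizers; see, e.g., Fang and O'Leary (2012). Lewis and Trosset (2006) found a reason to doubt that it helps with strain. They computed the spectrum of the Hessian and showed that negative curvature comes from the surplus positive eigenvalues of $\tau(\Delta)$, that is, from its extra Euclidean dimensions. They left the significance of this observation open. It suggests a definite question: *how large must $q$ be before no set of exact $p$-dimensional data can produce a strict nonglobal minimizer of (1)?*

Previous work on dimension relaxation has concentrated on objectives written in Cartesian coordinates. The squared stress can have nonglobal minimizers even when all distances are known (Song et al., 2025). For complete exact data, Criscitiello et al. (2026) removed them with $q$ of order $p+\sqrt{pn}$, Criscitiello (2026) with $q=2p+2$, and Yan and Zhao (2026) with $q=p+1$. These theorems do not cover missing distances. For factorized semidefinite programs with smooth constraints and generic costs, it suffices that $q(q+1)/2$ exceed the number of constraints (Boumal et al., 2020), and this is essentially necessary (Waldspurger and Waters, 2020). A count of that kind gives no useful bound here, because almost all distances may be known. Moreover, the counterexamples in that theory use a freely chosen cost matrix, whereas our data depend on only $np$ numbers.

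We show that, for fixed $p\ge2$, the critical dimension is
$$n-\sqrt{2n}+O(n^{3/8}).$$
Thus almost every dimension may be needed, even for a planar problem that can be solved by trilateration, but the last $(1-o(1))\sqrt{2n}$ are never needed. Section 3 proves the upper bound. Section 4 uses the spectrum of the Hessian to manufacture nonglobal minimizers. Section 5 applies this device to find the exact worst-case threshold, $p+k$, when $k\ge2$ distances are missing. Section 6 applies it to prove the lower bound.

## 2. Some properties of the strain criterion

Matrix norms and inner products are those of Frobenius, $\odot$ is the entrywise (Schur) product, and $e_i$ is a coordinate vector. We write $A=A_+-A_-$ for the decomposition of a symmetric matrix into positive semidefinite parts with orthogonal ranges. Following Lewis and Trosset (2006, Section 6.2), let
$$\zeta(M)_{ij}=M_{ij}-\tfrac12(M_{ii}+M_{jj}).$$
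For symmetric $M$, the matrix $\zeta(M)$ is hollow and $P\zeta(M)P=PMP$. For hollow symmetric $W$ we have $\zeta(PWP)=W$, so $PWP=0$ only if $W=0$.

We regard a matrix $PMP$ as an operator on $e^\perp$. If $A$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_j$, then
$$F_q(A)=\|R\|^2,\qquad R=A-B,\qquad B=\sum_{j\le q}\max(\lambda_j,0)\,v_jv_j^T .\tag{2}$$
We call $R$ the *residual*. The same formula defines $F_q$ for symmetric operators on any Euclidean space.

**Lemma 2.1.** *Suppose that $q=0$ or $\lambda_q>\max(\lambda_{q+1},0)$. Then $F_q$ is real analytic near $A$ and, with $E_{jl}=v_j^TEv_l$,*
$$F_q(A+E)=F_q(A)+2\langle R,E\rangle+\sum_{j,l>q}E_{jl}^2+2\sum_{j\le q<l}\frac{\lambda_l}{\lambda_l-\lambda_j}E_{jl}^2+O(\|E\|^3).\tag{3}$$

For $q=3$, these coefficients are, up to normalization, the Hessian eigenvalues of Lewis and Trosset (2006, Section 5.4). In general, $F_q$ agrees near $A$ with $\operatorname{trace}h(\cdot)$, where $h(\lambda)=\lambda^2$ below the spectral gap and $h(\lambda)=0$ above it. Analyticity follows from the Cauchy integral formula, and (3) from the Daleckii–Krein formula applied to $h'$ (Bhatia, 1997, Theorem V.3.3).

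Our question refers to strict minimizers because flat ones persist for a trivial reason. Let $n\ge4$. Put points 1 and 2 at $(\pm\delta,0)$, put the others at $(0,1)$, and omit all distances among the others. For every $Z$, the vector $e_1-e_2$ is an eigenvector of $\tau(\Delta)$ with eigenvalue $2\delta^2$. The data are also fitted by placing points $3,\dots,n$ at orthonormal vectors perpendicular to the first axis. The other $n-2$ eigenvalues are then positive and independent of $\delta$. For small $\delta>0$, the function $f_{n-2}$ is locally constant and positive there. One can leave such a plateau without climbing, so we make the following distinction.

**Definition 2.1.** A point $Z\in\mathcal Z(H)$ is a *trap* if $f_q(Z)>0$ and every continuous path from $Z$ to a point of smaller strain contains a point of strain larger than $f_q(Z)$.

Every strict nonglobal local minimizer is a trap. Our examples have a stronger property.

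**Definition 2.2.** The graph $H$ is *$(p,q)$-deceptive* if, for all $X$ in some nonempty open subset of $\mathbb R^{n\times p}$:

1. $D(X)$ is the only matrix of squared Euclidean distances, of any dimension, that agrees with the data.
2. $f_q$ has a nonglobal local minimizer at which the Hessian is positive definite and all off-diagonal entries of $\Delta$ are positive.

## 3. Dimensions in which there are no traps

**Theorem 3.1.** *Let $X\in\mathbb R^{n\times p}$ and $H$ be arbitrary. If*
$$q\ge n-\sqrt{2n}+17p+26,$$
*then $f_q$ has no traps. In particular, it has no strict nonglobal local minimizers.*

Suppose that $Z$ is a trap. Let $A=P(XX^T+Z)P$, use the notation of (2), and put $N=n-1-q$. We will bound $n$ by $N^2/2+O(pN)$. The leading term counts Schur products of eigenvectors, as in the absolute bound of Delsarte et al. (1977). A relation of the form $R\odot Z=0$, with $R$ semidefinite, also underlies the inertial bounds of Wocjan and Elphick (2019). Our residual is generally indefinite, and Sections 3.2 and 3.3 control its positive part.

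### 3.1. The residual at a trap

For $W\in\mathcal Z(H)$ we have $f_q(Z+tW)\le\|R+tPWP\|^2$, with equality at $t=0$. If $\langle R,W\rangle\ne0$, then the strain is smaller than $f_q(Z)$ for all small $t$ of one sign. This is impossible at a trap, so
$$R_{ij}=0\quad\text{for every edge } ij \text{ of } H.\tag{4}$$
Hence $0<\|R\|^2=\langle R,A\rangle=\langle R,XX^T\rangle$, and $R$ has a positive eigenvalue. It follows that $N\ge1$ and that
$$\mu=\lambda_{q+1}>0 .$$
Let $V$ be the $n\times N$ matrix with columns $v_{q+1},\dots,v_{n-1}$.

**Lemma 3.1.** *If $W\in\mathcal Z(H)$ and $WV=0$, then $W=0$. Consequently, every set $S$ of vertices spans at most $N|S|$ edges of $H$.*

**Proof.** Suppose that $W\ne0$. Then $E=PWP$ is nonzero, and its range lies in the span of $v_1,\dots,v_q$, where $B$ is positive definite. After changing the sign of $W$ if necessary, $E$ has a negative eigenvalue. Let $t_1>0$ be the first $t$ at which $B+tE$ has rank less than $q$.

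For $0\le t\le t_1$, the matrix $B+tE$ is positive semidefinite of rank at most $q$, so $f_q(Z+tW)\le\|R\|^2$. At $t_1$ we may add $\mu v_{q+1}v_{q+1}^T$ without exceeding rank $q$. Thus $f_q(Z+t_1W)\le\|R\|^2-\mu^2$, and $Z$ is not a trap.

For the second assertion, restrict $W$ to the edges within $S$. The condition $WV=0$ then comprises at most $N|S|$ linear equations. ∎

The first assertion is a form of the strong Arnold property of Colin de Verdière (1990).

If $e^T\xi=0$ and $X^T\xi=0$, then $\xi^TZ\xi=\xi^TA\xi$. For such $\xi$, therefore,
$$\xi^TZ\xi\ge-\xi^TR_-\xi ,\tag{5}$$
and
$$\xi^TZ\xi\ge\mu\|\xi\|^2\quad\text{if also } V^T\xi=0.\tag{6}$$

### 3.2. The large entries of $Z$

Put $\rho_i=(R_-)_{ii}$. Call an edge $ij$ of $H$ *heavy* if $|Z_{ij}|>4\sqrt{\rho_i\rho_j}$.

**Lemma 3.2.** *Some set of at most $2(2p+1)(4N-1)$ vertices meets every heavy edge.*

**Proof.** For a heavy edge $ij$, consider the vectors $\xi=\alpha e_i+\beta e_j$ with $2\alpha\beta Z_{ij}=-1$. They satisfy
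$$\xi^TZ\xi=-1,\qquad \xi^TR_-\xi\le\bigl(|\alpha|\sqrt{\rho_i}+|\beta|\sqrt{\rho_j}\bigr)^2 .$$
The infimum of the last expression is $2\sqrt{\rho_i\rho_j}/|Z_{ij}|<1/2$. Choose $\xi$ with $\xi^TR_-\xi<1/2$.

Suppose that $l\ge1$ heavy edges form an induced matching, i.e., they are disjoint and no edge of $H$ joins two of them. Collect their vectors as the columns of $\Xi$. Then $\Xi^TZ\Xi=-I$ and $\operatorname{trace}(\Xi^TR_-\Xi)<l/2$. By (5), the positive semidefinite matrix $\Xi^TR_-\Xi$ has at least $l-p-1$ eigenvalues that are at least 1. Hence $l-p-1<l/2$, or $l\le2p+1$.

Now take a maximal collection of disjoint heavy edges, say $m$ of them. Their $2m$ endpoints meet every heavy edge. Form a graph on the collection by joining two members when an edge of $H$ connects them. By Lemma 3.1 this graph has at most $(2N-1)m$ edges, so its average degree is at most $4N-2$. Turán's theorem gives an independent set of size at least $m/(4N-1)$. This set is an induced matching, whence $m\le(2p+1)(4N-1)$. ∎

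### 3.3. A Schur product

Delete the vertices supplied by Lemma 3.2. Divide the remaining ones into $S_0$, where $\rho_i=0$, and $S_1$, where $\rho_i>0$. Because no heavy edge remains, $Z$ vanishes on $S_0\times S_0$. By (6), no nonzero vector supported on $S_0$ is orthogonal to $e$ and to the columns of $X$ and $V$. Thus
$$|S_0|\le N+p+1.\tag{7}$$

Let $\mathcal D$ be the space of vectors $x$, supported on $S_1$, such that every $x\odot v_l$ with $l>q$ is orthogonal to $e$ and to the columns of $X$ and $V$. The expression $v_j^T(x\odot v_l)$ is symmetric in $j$ and $l$, so
$$\dim\mathcal D\ge|S_1|-\tfrac12N(N+1)-(p+1)N.\tag{8}$$
By (4), $R_+\odot Z=R_-\odot Z$. For $x\in\mathcal D$, inequality (6) therefore gives
$$x^T(R_+\odot Z)x=\sum_{\lambda_l<0}|\lambda_l|\,(x\odot v_l)^TZ(x\odot v_l)\ge\mu\sum_i\rho_ix_i^2 .$$
Hence the symmetric matrix
$$M_{ij}=(R_+)_{ij}Z_{ij}/\sqrt{\rho_i\rho_j},\qquad i,j\in S_1,$$
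has at least $\dim\mathcal D$ eigenvalues that are at least $\mu$.

On the other hand, $|M_{ij}|\le4|(R_+)_{ij}|$. The matrix $R_+$ has rank at most $N$, and its largest eigenvalue is this same number $\mu$. Consequently,
$$\mu^2\dim\mathcal D\le\|M\|^2\le16\|R_+\|^2\le16N\mu^2 .\tag{9}$$

### 3.4. Counting the points

Combining Lemma 3.2 with (7)–(9), we obtain
$$n\le\tfrac12N(N+1)+(17p+26)N-3p-1 .$$
Thus $2n<(N+17p+27)^2$. Since $N=n-1-q$, this says that $q<n-\sqrt{2n}+17p+26$, which proves Theorem 3.1. ∎

## 4. From a convex problem to a nonglobal minimizer

Our examples begin with a problem that has no rank constraint and whose data, $-(y_i-y_j)^2$, have the wrong sign. Let $H_1$ be a graph on $n_1$ vertices, let $P_1$ be the corresponding centering matrix, and let $y\in\mathbb R^{n_1}$ and $Z_1\in\mathcal Z(H_1)$. Put
$$A_1=P_1(Z_1-yy^T)P_1,\qquad Y=(A_1)_- .$$
We call $(H_1,y,Z_1)$ a *seed* if:

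- **(S1)** $Y\ne0$, and $Y$ vanishes on the edges of $H_1$.
- **(S2)** The only $W\in\mathcal Z(H_1)$ with $P_1WY=0$ is $W=0$.

The *index* of the seed is the number of positive eigenvalues of $A_1$.

**Lemma 4.1.** *Let $p\ge2$. A seed of index $r$ on $n_1$ vertices yields a $(p,\,r+p+1)$-deceptive graph with $n_1+p+2$ vertices and two more edges than $H_1$.*

The idea is to place the points $y_i$ along an axis of a very large rectangle whose diagonals are missing. Twisting the rectangle into a crossed position reverses the sign of the data that those points see. The proof occupies the rest of this section.

### 4.1. The limiting objective

We may assume that $y$ has sum zero. Let $\mathcal C\subset\mathbb R^{n_1}$ be the space of vectors with sum zero. On $\mathcal C\oplus\mathbb R$ define
$$S(Z,\theta,\phi)=\begin{pmatrix}P_1ZP_1-yy^T&\phi y\\ \phi y^T&\theta\end{pmatrix},\qquad Z\in\mathcal Z(H_1).$$
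We claim that $F_r\circ S$ has a local minimizer at $(Z_1,0,0)$, with positive value and positive definite Hessian.

At that point $S=A_1\oplus0$. Lemma 2.1 applies, the residual is $-Y\oplus0$, and the linear term in (3) vanishes by (S1). Because $\lambda_l\le0$ for $l>r$, every quadratic term in (3) is nonnegative.

Suppose that all of them vanish for an increment $(W,\theta,\phi)$. The last coordinate vector is a null vector of $A_1\oplus0$, so $\theta=0$. The increment of $S$ must also annihilate every eigenvector with a negative eigenvalue, so $P_1WY=0$ and $\phi Yy=0$. By (S2), $W=0$. Finally, $y^TYy=-\langle Y,A_1\rangle=\|Y\|^2>0$, so $\phi=0$. This proves the claim.

By the implicit function theorem, such a minimizer persists under small changes of $y\in\mathcal C$, as does the spectral gap. We make a change that renders the entries of $y$ distinct, and denote the new minimizer by $(\bar Z,\bar\theta,\bar\phi)$. Choose $\beta>0$ so large that
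$$\beta^2(y_i-y_j)^2>2\bar Z_{ij}\quad\text{for all } i\ne j,\tag{10}$$
and put $\alpha=\sqrt{1+\beta^2}$.

### 4.2. The rectangle

Form $H$ by adding vertices $u_1,\dots,u_{p+2}$ and the two edges $u_1u_2$ and $u_3u_4$. Vectors and matrices are extended by zeros. On $u_1,\dots,u_4$ define
$$a=\tfrac12(1,-1,-1,1)^T,\qquad b=\tfrac12(1,-1,1,-1)^T .$$
For small $\varepsilon>0$, let the $p$ columns of $X$ be
$$\beta y+2\alpha a/\varepsilon,\qquad 2b/\varepsilon,\qquad 2e_{u_j}/\varepsilon\quad(5\le j\le p+2).$$
Let $E^\pm\in\mathcal Z(H)$ have entry 1 on $u_1u_2$, entry $\pm1$ on $u_3u_4$, and zeros elsewhere. Then $E^+a=-a$, $E^+b=-b$, and $E^-b=-a$. We write the general element of $\mathcal Z(H)$ as
$$\hat Z=Z+(4\varepsilon^{-2}+\theta_1)E^++\varepsilon^{-1}\phi_1E^-,\qquad Z\in\mathcal Z(H_1).$$
Then $XX^T+\hat Z=4\varepsilon^{-2}M_2+\varepsilon^{-1}M_1+M_0$, where
$$\begin{aligned}
M_2&=\alpha^2aa^T+bb^T+E^++\textstyle\sum_{j\ge5}e_{u_j}e_{u_j}^T,\\
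M_1&=2\alpha\beta(ay^T+ya^T)+\phi_1E^-,\\
M_0&=\beta^2yy^T+Z+\theta_1E^+ .
\end{aligned}$$
The matrix $M_2$ is supported on the new vertices. There it satisfies $M_2a=\beta^2a$ and $M_2b=0$, and it is the identity on the vectors orthogonal to $a$ and $b$. Its null vectors in $e^\perp$ therefore form the space $\mathcal V=\mathcal C\oplus\operatorname{span}(b)$.

Let $\mathcal U$ be the orthogonal complement of $\mathcal V$ in $e^\perp$. It has dimension $p+1$ and contains $a$. Because $M_1$ maps $\mathcal V$ into $\operatorname{span}(a)$, the operator $A=P(XX^T+\hat Z)P$ has the form
$$A=\begin{pmatrix}\varepsilon^{-2}A_{11}&\varepsilon^{-1}A_{12}\\ \varepsilon^{-1}A_{12}^T&A_{22}\end{pmatrix}\quad\text{on }\mathcal U\oplus\mathcal V,$$
with blocks that are polynomial in $(\varepsilon,Z,\theta_1,\phi_1)$. At $\varepsilon=0$, the block $A_{11}$ is positive definite and
$$A_{11}a=4\beta^2a,\qquad A_{12}=a(2\alpha\beta y-\phi_1b)^T,\qquad A_{22}=\beta^2yy^T+P_1ZP_1-\theta_1bb^T .$$
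At $\varepsilon=0$ we thus have
$$A_{22}-A_{12}^TA_{11}^{-1}A_{12}=S(Z,\theta,\phi),\qquad \theta=-\theta_1-\frac{\phi_1^2}{4\beta^2},\quad \phi=\frac{\alpha\phi_1}{2\beta}.\tag{11}$$
The map $(\theta_1,\phi_1)\mapsto(\theta,\phi)$ is a diffeomorphism, so we may use $(Z,\theta,\phi)$ as coordinates on $\mathcal Z(H)$.

### 4.3. The perturbation

We separate the large eigenvalues by the usual Riccati equation (cf. Stewart, 1973). The subspace $\{(\varepsilon Kx,x):x\in\mathcal V\}$ is invariant under $A$ if
$$A_{11}K+A_{12}=\varepsilon^2K(A_{22}+A_{12}^TK).$$
By the implicit function theorem, this equation has a solution $K$ that is analytic in $(\varepsilon,Z,\theta,\phi)$ near $(0,\bar Z,\bar\theta,\bar\phi)$ and equals $-A_{11}^{-1}A_{12}$ at $\varepsilon=0$. With $G=I+\varepsilon^2K^TK$, the restriction of $A$ to this subspace is represented by the symmetric operator
$$S_\varepsilon=G^{1/2}(A_{22}+A_{12}^TK)G^{-1/2}.$$
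It is analytic in all the variables, and $S_0=S$ by (11).

By interlacing, $A$ has $p+1$ eigenvalues that are at least $\varepsilon^{-2}\lambda_{\min}(A_{11})$. Its other eigenvalues are those of the bounded operator $S_\varepsilon$. Hence, for $q=r+p+1$ and small $\varepsilon>0$,
$$f_q=F_r\circ S_\varepsilon$$
on a fixed neighborhood of $(\bar Z,\bar\theta,\bar\phi)$. The minimizer of Section 4.1 therefore continues to a local minimizer of $f_q$, with positive value and positive definite Hessian.

At this minimizer the missing entries of $\Delta$ on $H_1$ are positive, by (10). The two others equal $4\beta^2\varepsilon^{-2}+O(\varepsilon^{-1})$ and are also positive.

### 4.4. Uniqueness of the completion

Fix such an $\varepsilon$. The properties just established hold for all configurations near $X$. Restrict to the open dense subset on which every $p+1$ points are affinely independent. The known distances are then positive.

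By (S1) and $Ye=0$, some pair $ij$ of old vertices is not an edge of $H_1$. All distances among the $p+1$ points $i,j,u_3,u_5,\dots,u_{p+2}$ are known. After a rigid motion, any Euclidean realization of the data puts these points at their true positions.

A point of $\mathbb R^p$ is determined, even in a larger space, by its distances to $p+1$ affinely independent points of $\mathbb R^p$. This fixes $u_1$ and $u_2$, then $u_4$, and then every remaining point. Lemma 4.1 is proved. ∎

## 5. The number of missing distances

**Theorem 5.1.**

1. *If $H$ has $k$ edges and $q\ge p+k$, then $f_q$ is convex for every $X\in\mathbb R^{n\times p}$.*
2. *For all $p\ge2$ and $k\ge2$, there is a $(p,\,p+k-1)$-deceptive graph with $k$ edges and $2k+p$ vertices.*

**Proof.** Each edge contributes to $Z$ a matrix with at most one positive eigenvalue. Hence $A=P(XX^T+Z)P$ has at most $p+k$ positive eigenvalues. If $q\ge p+k$, then $f_q(Z)$ is the squared distance from $A$ to the convex cone of all positive semidefinite matrices. This proves part 1.

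For part 2, put $r=k-2$. By Lemma 4.1 it suffices to find a seed of index $r$ with $r$ edges and $2r+2$ vertices. Take vertices $i^\pm$ for $0\le i\le r$, and set $y_{i^\pm}=\pm1$. Let the edges be $i^+i^-$ for $1\le i\le r$, and let $Z_1$ have entry $-z$ on each edge, where $z\ge0$.

The vectors $(e_{i^+}-e_{i^-})/\sqrt2$ and $(e_{i^+}+e_{i^-})/\sqrt2$ split $A_1$ into two blocks of order $r+1$:
$$A^{\rm odd}=z\operatorname{diag}(0,1,\dots,1)-2ee^T,\qquad A^{\rm even}=-zP\operatorname{diag}(0,1,\dots,1)P .$$
If $r\ge1$, then $Y$ takes the same value on every edge, namely
$$\tfrac12\bigl[(A^{\rm even}_-)_{11}-(A^{\rm odd}_-)_{11}\bigr].$$
The first term in brackets is a positive constant times $z$. The second equals 2 at $z=0$ and never exceeds $2(r+1)$. By continuity, (S1) holds for some $z>0$. If $r=0$, any $z>0$ will do.

The even block is negative semidefinite. In the odd block, the Schur complement of the leading entry $-2$ is $zI$. Thus the index is $r$, and the odd block has one negative eigenvalue $-\nu$. Its eigenvector is proportional to $(z\operatorname{diag}(0,1,\dots,1)+\nu I)^{-1}e$, which has no zero entry.

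Let $\psi$ be the corresponding eigenvector of $A_1$. For $W\in\mathcal Z(H_1)$, the vector $W\psi$ has sum zero, and it vanishes only if $W=0$. This proves (S2). ∎

In particular, seven points in $\mathbb R^3$, with 19 of their 21 distances known, can produce a strict nonglobal minimizer in $\mathbb R^4$.

## 6. Traps in high dimensions

**Theorem 6.1.** *There is an absolute constant $C$ such that a $(p,q)$-deceptive graph on $n$ vertices exists whenever*
$$2\le p<q\le n-\sqrt{2n}-Cn^{3/8}.$$

We need seeds in which almost every eigenvalue is positive. We first arrange the required structure outside a subspace of small dimension, and then correct it on that subspace by adding a few vertices.

### 6.1. Cores

Let $H_0$ be a graph whose $n_0$ vertices are partitioned into *classes*. Two distinct classes are *adjacent* if an edge joins them. Let $1_c$ be the indicator vector of class $c$, and let $T$ be the span of these vectors. For $x\in T$, write $x_c$ for its value on $c$.

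A *core* consists of such a graph, a matrix $Z_0\in\mathcal Z(H_0)$, and a symmetric matrix $\Gamma=\sum_{c,d}\gamma_{cd}1_c1_d^T$, subject to five conditions.

- **(C1)** $T$ is invariant under $Z_0$, and $Z_0$ is nonsingular on $T^\perp$. We denote by $Y_0$ the negative part of $Z_0|_{T^\perp}$, extended by zero on $T$.
- **(C2)** $Y_0+\Gamma$ vanishes on the edges of $H_0$.
- **(C3)** $Z_0+\Gamma$ is positive definite on $T$.
- **(C4)** For $c\ne d$, we have $\gamma_{cd}\ne0$ exactly when $c$ and $d$ are adjacent. Moreover, there are weights $\omega_c>0$ with $\gamma_{cc}\omega_c>\sum_{d\ne c}|\gamma_{cd}|\omega_d$ for all $c$.
- **(C5)** The only $W\in\mathcal Z(H_0)$ that annihilates both $T$ and the range of $Y_0$ is $W=0$.

Define
$$\begin{aligned}
\text{gain}&=n_0-\operatorname{rank}Y_0,\\
\text{cost}&=\operatorname{rank}Y_0+\#\{\text{classes}\}+2\,\#\{\text{adjacent pairs of classes}\}.
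\end{aligned}$$
A disjoint union of cores is a core, and gains and costs add. A single vertex, with $Z_0=0$ and $\Gamma=1$, is a core of gain 1 and cost 1.

### 6.2. From a core to a seed

**Lemma 6.1.** *Given a core and an integer $n_1\ge\text{gain}+\text{cost}$, there is a seed on $n_1$ vertices whose index is $\text{gain}-1$.*

**Proof.** We construct the positive and negative parts of $A_1$, and then solve for $y$.

*Step 1: decomposing $\Gamma$.* For each adjacent pair $\{c,d\}$, take a vector
$$w=\xi1_c+(\gamma_{cd}/\xi)1_d ,$$
with $\xi>0$ close to $(|\gamma_{cd}|\omega_d/\omega_c)^{1/2}$. By (C4), subtracting all the matrices $ww^T$ from $\Gamma$ leaves a combination of the matrices $1_c1_c^T$ with positive coefficients. Hence
$$\Gamma=\sum_tw_tw_t^T ,$$
with one *double* vector $w_t$ for each adjacent pair and at least one *single* vector, a positive multiple of $1_c$, for each class. Splitting a single term increases the number of terms at will.

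Put $\ell_t=e^Tw_t$. We choose each $\xi$ so that the double vector $w$ has $\ell=e^Tw\ne0$ and
$$\ell(w_c-w_d)+\ell^{-1}\bigl[((Z_0+\Gamma)w)_c-((Z_0+\Gamma)w)_d\bigr]\ne0.\tag{12}$$
This excludes only finitely many $\xi$, because the expression is rational in $\xi$ and is asymptotic to $|c|\xi^2$ as $\xi\to\infty$.

*Step 2: the graph and the matrices.* Add a vertex $t$ for every $w_t$, and a further vertex $t'$ for every double $w_t$. Choose the number of single vectors so that there are $n_1$ vertices in all. The *known* pairs are:

- the nonedges of $H_0$;
- the pairs $ti$ with $i$ in the support of $w_t$;
- the pairs $tt'$.

All other pairs are edges of $H_1$.

Let $y_0=\varepsilon\hat y$, where $\hat y\in T$ takes distinct values on distinct classes. Put
$$B_0=Z_0+Y_0+\Gamma-y_0y_0^T .$$
By (C1) and (C3), for small $\varepsilon>0$ this matrix is positive semidefinite, leaves $T$ invariant, and has kernel equal to the range of $Y_0$.

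Define $J:\mathbb R^{n_1}\to\mathbb R^{n_0}$ by $Je_i=e_i$ for core vertices and $Je_t=Je_{t'}=w_t/\ell_t$. The vectors $k_t=w_t-\ell_te_t$ and $e_t-e_{t'}$ form a basis of $\ker J$. For numbers $\delta_t>0$ to be chosen, let
$$B=J^TB_0J,\qquad Y=Y_0+\sum_tk_tk_t^T+\sum_{t\ \rm double}\delta_t(e_t-e_{t'})(e_t-e_{t'})^T .$$
The core block of $Y$ is $Y_0+\Gamma$. By (C2) and the choice of known pairs, $Y$ vanishes on the edges of $H_1$, and clearly $Y\neq0$. Furthermore,
$$\ker B=\operatorname{range}Y_0\oplus\ker J=\operatorname{range}Y\subset e^\perp .$$
Thus $P_1BP_1-Y$ has negative part $Y$, and its number of positive eigenvalues is
$$n_1-1-\operatorname{rank}Y=n_0-1-\operatorname{rank}Y_0=\text{gain}-1 .$$

*Step 3: solving for $y$.* We extend $y_0$ to $y\in\mathbb R^{n_1}$ so that
$$Z_1=\zeta(B-Y+yy^T)$$
vanishes on the known pairs. This will give $Z_1\in\mathcal Z(H_1)$ and $P_1(Z_1-yy^T)P_1=P_1BP_1-Y$.

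The core block of $B-Y+yy^T$ is the hollow matrix $Z_0$, so the known pairs within the core impose no condition. For a known pair $ti$ with $i\in c$, the condition is
$$y_t^2-2y_t(y_0)_c=\delta_t+\ell^2-\frac{w^TB_0w}{\ell^2}+2\ell w_c+\frac{2(B_0w)_c}{\ell},\tag{13}$$
where $w=w_t$, $\ell=\ell_t$, and $\delta_t=0$ for a single vector. It depends on $i$ only through $c$.

For a single vector, $(B_0w)_c/\ell=w^TB_0w/\ell^2>0$ and $\ell w_c>0$. The right side of (13) is then positive, so a real solution $y_t$ exists.

For a double vector there are two equations. Their difference is
$$-\varepsilon y_t(\hat y_c-\hat y_d)=\ell(w_c-w_d)+\ell^{-1}\bigl[(B_0w)_c-(B_0w)_d\bigr],$$
which determines $y_t$. By (12), $|y_t|$ has exact order $1/\varepsilon$ as $\varepsilon\to0$. Either equation then gives $\delta_t=y_t^2+O(1)$, which is positive for small $\varepsilon$.

Finally, the condition for $tt'$ is $(y_t-y_{t'})^2=(e_t-e_{t'})^TY(e_t-e_{t'})$. The right side is nonnegative, so we can choose $y_{t'}$.

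*Step 4: verifying (S2).* Let $W\in\mathcal Z(H_1)$ satisfy $P_1WY=0$. Then $W$ maps the range of $Y$ to constant vectors. The $t$th entries of $Wk_t$ and $W(e_t-e_{t'})$ involve only diagonal entries and known pairs, so they vanish. Hence $W$ annihilates $\ker J$, and $W=J^TW_0J$, where $W_0$ is the core block of $W$.

Because $W_{it}=(W_0w_t)_i/\ell_t$, the vector $W_0w_t$ vanishes on the support of $w_t$. The single vectors show that $W_01_c$ vanishes on $c$. The double vectors then show that it vanishes on the classes adjacent to $c$. It vanishes on all other classes automatically. Thus $W_0$ annihilates $T$.

If $x$ is in the range of $Y_0$, then $W_0x$ is constant. Its sum is $x^TW_0e=0$, so $W_0x=0$. By (C5), $W_0=0$, and hence $W=0$. ∎

### 6.3. A family of cores

Section 3.3 suggests that an efficient core should have about one vertex for each unordered pair of negative eigenvectors. The following construction has that shape.

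**Lemma 6.2.** *For all integers $L,s\ge2$, there is a core with gain $\binom L2s^2+L$ and cost at most $Ls+L^3$.*

**Proof.** Take disjoint sets $I_1,\dots,I_L$, each of $s$ labels. There is a *hub* vertex $(i)$ for each label $i$. There is a *cell* vertex $(i,j)$ whenever $i\in I_g$, $j\in I_h$, and $g<h$. The hubs with labels in $I_g$ form a class $C_g$, and the cells in $I_g\times I_h$ form a class $C_{gh}$.

Let $z$ be a large parameter. For $(i,j)\in C_{gh}$, the edges of $H_0$ and the entries of $Z_0$ are as follows.

| Edge | Entry of $Z_0$ |
|---|---|
| $(i,j)$ to each cell $(i,j')$ with $j'\ne j$ | $-1$ |
| $(i,j)$ to the hub $(i)$ | $-\sqrt{Ls}\,z^g$ |
| $(i,j)$ to the hub $(j)$ | $-z^h$ |

*Step 1: the spectrum.* Permutations within the sets $I_g$ preserve $Z_0$, and their orbits are the classes. Hence $T$ is invariant.

Fix $g$, and let $x$ be a unit vector on the labels, supported on $I_g$, with sum zero. Let $\operatorname{hub}(x)$ have value $x_i$ at each hub $(i)$. Let $\operatorname{row}(x)$ and $\operatorname{col}(x)$ have values $x_i$ and $x_j$, respectively, at each cell $(i,j)$. All other values are zero. These three vectors are orthogonal to one another and to $T$. Their squared norms are $1$, $\sigma=(L-g)s$, and $\iota=(g-1)s$.

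Summing over neighbors gives
$$\begin{aligned}
Z_0\operatorname{hub}(x)&=-\sqrt{Ls}\,z^g\operatorname{row}(x)-z^g\operatorname{col}(x),\\
Z_0\operatorname{row}(x)&=-\sigma\sqrt{Ls}\,z^g\operatorname{hub}(x)+(1-\sigma)\operatorname{row}(x),\\
Z_0\operatorname{col}(x)&=-\iota z^g\operatorname{hub}(x)+\operatorname{col}(x).
\end{aligned}$$
After normalization, $Z_0$ acts on their span as
$$M_g=\begin{pmatrix}0&-z^g\sqrt{Ls\sigma}&-z^g\sqrt\iota\\ -z^g\sqrt{Ls\sigma}&1-\sigma&0\\ -z^g\sqrt\iota&0&1\end{pmatrix}.$$
The second row and column are absent if $g=L$, and the third if $g=1$. Spans arising from different $g$, or from orthogonal vectors $x$, are orthogonal.

A vector $v$ orthogonal to $T$ and to all these spans vanishes on the hubs. It also satisfies $\sum_jv_{(i,j)}=0$ for each $i$ and $\sum_iv_{(i,j)}=0$ for each $j$. Therefore $Z_0v=v$.

If $g<L$, then $1-\sigma<0$, and eliminating all coordinates of $M_g$ but the first leaves the Schur complement
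$$z^{2g}\Bigl(\frac{Ls\sigma}{\sigma-1}-\iota\Bigr)>0 .$$
If $g=L$, then $M_g$ has order 2 and negative determinant. In each case $M_g$ is nonsingular and has exactly one negative eigenvalue. This proves (C1), with $\operatorname{rank}Y_0=L(s-1)$.

*Step 2: the matrix $\Gamma$.* As $z\to\infty$, the matrix $z^{-g}M_g$ tends to a matrix whose least eigenvalue is negative and simple, with a strictly positive eigenvector. Hence, for large $z$, the negative part of $M_g$ is the outer product of a vector $(\eta_g,\alpha_g\sqrt\sigma,\beta_g\sqrt\iota)^T$ with itself, absent coordinates being omitted. Here $\eta_g,\alpha_g,\beta_g$ are positive and of exact order $z^{g/2}$.

For $i\in I_g$, put $\bar e_i=e_i-1_{I_g}/s$. Then $Y_0$ is the Gram matrix of the vectors
$$(i)\mapsto\eta_g\bar e_i,\qquad (i,j)\mapsto\alpha_g\bar e_i+\beta_h\bar e_j .\tag{14}$$
Its entries on edges depend only on the classes of the endpoints. With $\kappa=1-1/s$, condition (C2) holds if we set
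$$\begin{aligned}
\gamma(C_{gh},C_{gh})&=\beta_h^2/s-\kappa\alpha_g^2, &\qquad \gamma(C_{gh},C_{gh'})&=-\kappa\alpha_g^2\quad(h'\ne h),\\
\gamma(C_{gh},C_g)&=-\kappa\alpha_g\eta_g, & \gamma(C_{gh},C_h)&=-\kappa\beta_h\eta_h .
\end{aligned}$$
No edge joins two hubs, so we are free to set $\gamma(C_g,C_g)=K$. The coefficients of distinct nonadjacent classes are zero.

*Step 3: positivity.* First restrict attention to the cell classes. In the row of $C_{gh}$, the diagonal coefficient is positive and of order $z^h$. The other coefficients are $O(z^g)$, and $g<h$. This submatrix of $(\gamma_{cd})$ is thus diagonally dominant, by a margin that tends to infinity with $z$.

The entries of $Z_0$ between cells do not depend on $z$. We can therefore fix $z$ so that the dominance is strict and $Z_0+\Gamma$ is positive definite on the span of the cell-class indicators.

Now take $K$ large. A Schur complement gives (C3). Condition (C4) holds with weight 1 on each cell class and weight $K^{-1/2}$ on each hub class.

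*Step 4: verifying (C5).* Let $W\in\mathcal Z(H_0)$ annihilate $T$ and the range of $Y_0$. Consider its row at a cell $(i,j)\in C_{gh}$. This cell has exactly one neighbor in each of $C_g$ and $C_h$. Since $W$ annihilates the indicators of these classes, both hub entries in the row vanish.

By (14), $WY_0=0$ now gives
$$\sum_{j'}W_{(i,j),(i,j')}(\alpha_g\bar e_i+\beta_{h'}\bar e_{j'})=0,$$
where $h'$ denotes the group containing $j'$. It follows that $W_{(i,j),(i,j')}$ is constant as $j'$ ranges over any one set $I_{h'}$ with $h'>g$. Its sum over that set is zero, because $W$ annihilates the indicator of $C_{gh'}$. Hence the row vanishes. Every edge has a cell as an endpoint, so $W=0$.

Finally, $n_0=\binom L2s^2+Ls$, which gives the stated gain. There are $\binom{L+1}2$ classes and $2\binom L2+\binom L3$ adjacent pairs. Together they contribute at most $L^3$ to the cost. ∎

### 6.4. Assembling the examples

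We claim that every integer $m\ge1$ is the gain of a core of cost at most $\sqrt{2m}+O(m^{3/8})$. For bounded $m$, use single vertices.

For large $m$, put $L=\lceil m^{1/8}\rceil$ and take the largest $s$ with $\binom L2s^2+L\le m$. Then $(L-1)s\le\sqrt{2m}$ and $s=O(m^{3/8})$. The core of Lemma 6.2 thus costs at most $\sqrt{2m}+O(m^{3/8})$. Its gain falls short of $m$ by
$$m'<\tbinom L2(2s+1)=O(m^{5/8}).$$
If $m'\ge6$, add the largest core with $L=2$ whose gain is at most $m'$. It costs $O(\sqrt{m'})$ and leaves a shortfall of $O(\sqrt{m'})$. Fill whatever shortfall remains with single vertices. The additional cost is $O(m^{5/16})$, which proves the claim.

Now take $m=q-p$ and $n_1=n-p-2$. If $C$ is large enough, then the hypothesis of Theorem 6.1 gives
$$n_1-m=n-q-2\ge\text{cost}.$$
Lemma 6.1 supplies a seed of index $q-p-1$ on $n_1$ vertices. Lemma 4.1 turns it into a $(p,q)$-deceptive graph on $n$ vertices. This proves Theorem 6.1. ∎

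Together with Theorem 3.1, it yields the result announced in the introduction.

**Corollary 6.1.** *Fix $p\ge2$. As $n\to\infty$, the largest $q$ for which some problem (1) on $n$ points has a strict nonglobal local minimizer is $n-\sqrt{2n}+O(n^{3/8})$. The same is true of traps.*

## 7. Concluding remarks

The negative curvature identified by Lewis and Trosset (2006) disappears once $q$ accommodates every positive eigenvalue that the missing entries can create. Theorem 5.1 shows that, in the worst case, nothing less suffices: each missing distance can cost a full dimension. When the number of points is fixed instead, a second mechanism takes over. A trap forces the graph of missing pairs to be sparse, and its residual must then have enough eigenvectors for their pairwise Schur products to account for nearly all the points. This is the source of the term $\sqrt{2n}$.

These are worst-case statements. The open sets of configurations that we construct may be small, and the results are compatible with the practical success of modest relaxations. We have not optimized the constants in Theorem 3.1, which is informative only when $n$ is large compared with $p^2$.

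Three questions remain. First, our examples use a rectangle and so require $p\ge2$; we have not determined the threshold for $p=1$. Second, the examples survive the constraint $\Delta\ge0$, but the proof of Theorem 3.1 needs unconstrained missing entries, and we make no corresponding claim for bound-constrained problems. Third, we do not know whether the error term in Corollary 6.1 can be reduced to $O(1)$.
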